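\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\begin{document}

\title{The cost of pointwise state feedback in a linear-quadratic problem driven by time-space Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

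\begin{abstract}
We consider the problem of steering a scalar Brownian sheet to zero at the far corner of a rectangle, with quadratic energy and quadratic terminal penalty of weight $\theta$. We ask how much is lost if the control at each point may depend only on that point and on the value of the state there.

The optimal cost over all adapted controls is given by a dilogarithm and grows like $(\log\theta)^2$. The optimal cost over such pointwise feedback controls is strictly larger for every $\theta>0$.

Our main result is that the feedback cost grows like $\theta^{1/3}$, up to a power of $\log\theta$. The lower bound holds for every Borel feedback law with an adapted closed-loop solution. The upper bound is achieved by affine feedback with a deterministic gain.
\end{abstract}

\section{Introduction}

Our aim is to find out how well a system driven by the Brownian sheet can be controlled by state feedback.

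Let $B(t,x)$, $t,x\ge0$, be a real Brownian sheet on a complete probability space $(\Omega,\mathcal F,P)$. For $z=(t,x)$ we write $R_z=[0,t]\times[0,x]$, and $\mathcal F_z$ is the completed $\sigma$-field generated by $B$ on $R_z$. Points of the plane are ordered coordinatewise.

\begin{example}[One parameter]\rm
Let $dY=u\,dt+dW$, $Y(0)=y_0$, where $W$ is a Brownian motion. It is classical that the minimum of $E[\int_0^1u^2dt+\theta Y(1)^2]$ over adapted controls is $\theta y_0^2/(1+\theta)+\log(1+\theta)$, attained by
\[
u(t)=-\frac{\theta\,Y(t)}{1+\theta(1-t)} .
\]
A controller who sees only the present state loses nothing.
\end{example}

\begin{example}[Two parameters]\label{ex:LQ}\rm
Agram, \O ksendal, Proske \& Tymoshenko \cite{AOPT} introduced the following linear-quadratic (LQ) problem. The state is
\[
Y(t,x)=y_0+\int_0^t\!\!\int_0^xu(s,a)\,da\,ds+\beta B(t,x),
\]
and one minimises
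\[
E\Big[\int_0^T\!\!\int_0^Xu(s,a)^2\,da\,ds+\theta Y(T,X)^2\Big]
\]
over $\mathcal F_z$-adapted controls. We assume throughout that $\beta\neq0$.
\end{example}

What does a controller lose in Example \ref{ex:LQ} if at the point $z$ she sees only $Y(z)$? According to Theorem 7.4 in the arXiv version of \cite{AOPT}, she loses nothing: the optimal control is stated to be $\lambda(z)Y(z)$, with $\lambda$ solving a time-space Riccati equation. We show that this is not correct, and we determine the size of the loss. As $\theta\to\infty$,
\[
\text{adapted controls cost}\ \sim\tfrac12\beta^2(\log\theta)^2,
\qquad
\text{feedback controls cost}\ \theta^{1/3+o(1)} .
\]
In terms of accuracy, a root mean square error $\epsilon$ at $(T,X)$ can be achieved with energy $O(\log^2(1/\epsilon))$ by an adapted control. For feedback controls the least energy is $1/\epsilon$, up to a power of $\log(1/\epsilon)$. We do not determine the logarithmic factors.

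\section{Formulation of the problem}

Rescaling $t$, $x$ and $Y$ reduces Example \ref{ex:LQ} to the case $T=X=\beta=1$. This replaces $\theta$ by $\theta TX$ and $y_0$ by $y_0/(\beta\sqrt{TX})$, and divides the cost by $\beta^2$. So we put $Z=(1,1)$ and
\begin{equation}\label{state}
Y(z)=Y_u(z)=y_0+\int_{R_z}u(\zeta)\,d\zeta+B(z),\qquad z\in R_Z .
\end{equation}
The set $\A$ of admissible controls consists of the $\mathcal F_z$-predictable fields $u$ with finite energy $\En(u)$. The energy and the cost are
\[
\En(u)=E\int_{R_Z}u(z)^2dz,\qquad \mathcal C_\theta(u)=\En(u)+\theta E[Y_u(Z)^2].
\]
The performance functional of \cite{AOPT} is $-\frac12\mathcal C_\theta$.

\begin{definition}
A control $u\in\A$ is a \emph{feedback control} if there is a Borel function $\phi:R_Z\times\R\to\R$ such that $u(z)=\phi(z,Y_u(z))$, $dz\otimes P$-a.e. We denote the set of feedback controls by $\A_f$.
\end{definition}

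No continuity or growth condition is imposed on $\phi$.

\begin{problem}\label{prob}
Compare the values
\[
\Phi(\theta)=\inf_{u\in\A}\mathcal C_\theta(u)\qquad\text{and}\qquad
\Phi_f(\theta)=\inf_{u\in\A_f}\mathcal C_\theta(u).
\]
\end{problem}

\begin{remark}\rm
Maximum principles for hyperbolic SPDEs in the plane are studied in \cite{AOPT} and in Mansimov \& Mastaliyev \cite{MM}. See \cite{AOPT2} for Markov properties of such systems, and Bisiacco \& Fornasini \cite{BF} for deterministic LQ problems with two discrete parameters.

Minimisation over $\A$ is a continuous version of a team problem with partially nested information, for which Ho \& Chu \cite{HC} showed that affine strategies are optimal. Shah \& Parrilo \cite{SP} solved $\mathcal H_2$ problems over finite partially ordered sets by treating each noise source separately, and their optimal controllers have memory in general. The short computation in Section 3 uses the same principle.

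In $\A_f$ the information is not nested. In such problems nonlinear strategies can beat affine ones, as Witsenhausen \cite{W} showed, and even by an unbounded factor (Mitter \& Sahai \cite{MS}). So a lower bound for $\Phi_f$ has to deal with all Borel laws $\phi$. We are not aware of an earlier estimate of $\Phi_f$, even for linear laws.
\end{remark}

The paper is organised as follows:
\begin{itemize}
\item In Section 3 we compute $\Phi$ and the optimal adapted control.
\item Section 4 contains background on entropy, Fisher information and linear equations.
\item In Section 5 we prove that $\Phi_f>\Phi$, and that energy and terminal variance cannot both be small under feedback.
\item In Section 6 we construct a nearly optimal gain.
\item In Section 7 we combine these results to answer Problem \ref{prob}.
\end{itemize}
The letters $c,C$ denote positive absolute constants, which may change from line to line.

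\section{A discussion of the optimal adapted control}

For $\zeta=(s,a)$ put $\kappa(\zeta)=(1+\theta(1-s)(1-a))^{-1}$, and define
\begin{equation}\label{ustar}
\xi=\frac{y_0}{1+\theta}+\int_{R_Z}\kappa\,dB,\qquad
u^*(z)=-\theta E[\xi|\mathcal F_z]=-\theta\Big(\frac{y_0}{1+\theta}+\int_{R_z}\kappa\,dB\Big).
\end{equation}
By the stochastic Fubini theorem the corresponding state is
\begin{equation}\label{Ystar}
Y^*(t,x)=y_0-\frac{\theta txy_0}{1+\theta}+\int_{R_z}\big(1-\theta(t-s)(x-a)\kappa(\zeta)\big)B(d\zeta).
\end{equation}
In particular $Y^*(Z)=\xi$. For $v\in\A$ we have $E\int u^*v\,dz+\theta E[\xi\int v\,dz]=0$, because $v$ is adapted. Hence
\begin{equation}\label{convex}
\mathcal C_\theta(u^*+v)\ge \mathcal C_\theta(u^*)+\En(v).
\end{equation}
The It\^o isometry gives
\[
\mathcal C_\theta(u^*)=\frac{\theta y_0^2}{1+\theta}+\int_{R_Z}\big(\theta^2(1-s)(1-a)+\theta\big)\kappa^2d\zeta
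=\frac{\theta y_0^2}{1+\theta}+\theta\int_{R_Z}\kappa\,d\zeta .
\]
Finally, the integrand in \eqref{Ystar}, divided by $\kappa(\zeta)$, equals
\[
1+\theta\big(1-tx-s(1-x)-a(1-t)\big).
\]
For $z$ in the interior of $R_Z$ this is not constant in $\zeta$. So the Gaussian vector $(u^*(z),Y^*(z))$ is nondegenerate. We have shown:

\begin{theorem}\label{thm:adapted}
For every $\theta>0$ the control \eqref{ustar} is the unique optimal control in $\A$, and
\[
\Phi(\theta)=\frac{\theta y_0^2}{1+\theta}+\int_0^\theta\frac{\log(1+r)}{r}\,dr .
\]
At each interior point $z$ the conditional variance of $u^*(z)$ given $Y^*(z)$ is positive. In particular, $u^*$ is not a feedback control.
\end{theorem}

\begin{remark}\rm
The Riccati equation of \cite{AOPT} is derived from an expansion of $\lambda Y$ in which the mixed terms $\partial_t\lambda\,\partial_xY+\partial_x\lambda\,\partial_tY$ are missing.
\end{remark}

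\section{Background}

\subsection{Entropy and Fisher information}

We write $H(Q|Q_0)$ for relative entropy. We use the chain rule, the fact that $H$ decreases under measurable maps, Pinsker's inequality, and the entropy inequality $E_QF\le H(Q|Q_0)+\log E_{Q_0}e^F$. We also use the following fact (see F\"ollmer \cite{F} and Lehec \cite{L}). If $W$ is a standard Brownian motion in $\R^n$ with respect to some filtration and $v$ is progressively measurable, then
\begin{equation}\label{ent}
H\Big(\mathrm{Law}\big(W+{\textstyle\int_0^\cdot} v\,dt\big)\,\Big|\,\mathrm{Law}(W)\Big)\le\tfrac12E\int|v|^2dt .
\end{equation}
Expanding in an orthonormal basis in the variable $x$ and letting $n\to\infty$, we get the same bound for one or several independent Brownian sheets, shifted by $\int_{R_z}v\,d\zeta$ with $v$ progressively measurable in $t$.

The Fisher information of a probability measure $\rho$ on $\R$ is
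\[
\Fi(\rho)=\int(\rho')^2/\rho=4\|(\sqrt\rho)'\|_{L^2}^2
\]
if $\rho$ has an absolutely continuous density, and $\Fi(\rho)=\infty$ otherwise.

\begin{lemma}\label{lem:shift}
Let $X$ have law $\rho$ with $\Fi(\rho)<\infty$, let $d\in\R$, and let $\phi$ be a Borel function such that $\xi_\pm=\phi(X\pm d/2)$ are square integrable. Then
\[
|E\xi_+-E\xi_-|\le|d|\,\Big(\Fi(\rho)\cdot\tfrac12E[\xi_+^2+\xi_-^2]\Big)^{1/2}.
\]
\end{lemma}

\dproof
Let $\rho_\pm$ be the densities of $X\pm d/2$. Write $\rho_+-\rho_-=(\sqrt{\rho_+}-\sqrt{\rho_-})(\sqrt{\rho_+}+\sqrt{\rho_-})$. Then use the Cauchy--Schwarz inequality and $\|\sqrt{\rho_+}-\sqrt{\rho_-}\|_{L^2}\le\frac12|d|\,\Fi(\rho)^{1/2}$.
\fproof

The next lemma is essentially due to F\"ollmer \cite{F}. We include a proof based on the forward-backward decomposition of Lyons \& Zheng \cite{LZ}.

\begin{lemma}\label{lem:fisher}
Let $I=[\tau,\tau+\frac12]$ with $\tau\ge\frac12$. Let $Q_0$ be the law on $C(I)$ of a standard Brownian motion started from $0$ at time $0$. If $H=H(Q|Q_0)<\infty$, then the marginals $\rho_t$ of $Q$ satisfy
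\[
\int_I\Fi(\rho_t)\,dt\le12(2H+1).
\]
\end{lemma}

\dproof
Let $X$ be the coordinate process and $g\in C_c^\infty(I\times\R)$. Below, $g$ and $g_y$ are evaluated at $(t,X_t)$. Under $Q_0$ the covariation $\int_Ig_y\,dt$ of $g$ and $X$ is the backward It\^o integral of $g$ minus the forward one. In reversed time $X$ is a Brownian motion with drift $-X_t/t$. Therefore
\[
\int_I(g_y-gX_t/t)\,dt=M_1+M_2,
\]
where $M_1$ and $M_2$ are the terminal values of a forward and a backward martingale, both with bracket $\int_Ig^2dt$. By the Cauchy--Schwarz inequality, $E_{Q_0}\exp(M_1+M_2-2\int_Ig^2dt)\le1$. Hence
\[
E_Q\int_I(g_y-gX_t/t-2g^2)\,dt\le H .
\]
We have $gX_t/t\le g^2+X_t^2/(2t)$ on $I$. Also $E_Q[X_t^2/(4t)]\le H+\frac12\log2$ by the entropy inequality. So $E_Q\int_I(g_y-3g^2)dt\le2H+1$. Optimising over multiples of $g$ gives
\[
\Big(E_Q\int_Ig_y\,dt\Big)^2\le12(2H+1)\,E_Q\int_Ig^2dt .
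\]
By the Riesz representation theorem, $\rho_t'=S(t,\cdot)\rho_t$ in the sense of distributions for a.e.\ $t$, with $\int_I\int S^2d\rho_t\,dt\le12(2H+1)$.
\fproof

\subsection{Linear equations}

Let $\lambda$ be a bounded Borel function, which we call a \emph{gain}. Its Riemann function is
\[
G_\lambda(z,\zeta)=1+\sum_{n\ge1}(-1)^n\int_{\zeta\le z_1\le\dots\le z_n\le z}\lambda(z_1)\cdots\lambda(z_n)\,dz_1\cdots dz_n,\qquad \zeta\le z .
\]
It is the unique bounded solution of each of the equations
\begin{equation}\label{riemann}
G_\lambda(z,\zeta)=1-\int_{[\zeta,z]}\lambda(z')G_\lambda(z',\zeta)\,dz',\qquad
G_\lambda(z,\zeta)=1-\int_{[\zeta,z]}G_\lambda(z,z')\lambda(z')\,dz' .
\end{equation}
By Picard iteration, for pathwise integrable $w$ the equation $Y(z)=B(z)+\int_{R_z}(w-\lambda Y)d\zeta$ has the unique continuous solution
\begin{equation}\label{voc}
Y(z)=\int_{R_z}G_\lambda(z,\zeta)\big(B(d\zeta)+w(\zeta)d\zeta\big).
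\end{equation}
We denote the solution with $w=0$ by $Y^\lambda$. Picard iteration also gives Gronwall's inequality: if $\varphi,\ell\ge0$ are bounded and $\varphi(z)\le m+\int_{R_z}\ell\varphi$ for all $z$, then $\varphi(z)\le m\exp\int_{R_z}\ell$.

\section{Lower bounds for feedback controls}

\subsection{A gap for every penalty}

Theorem \ref{thm:adapted} leaves open whether feedback controls can approximate $u^*$. They cannot.

\begin{theorem}\label{thm:gap}
For all $\theta>0$ and $y_0\in\R$ we have $\Phi_f(\theta)>\Phi(\theta)$.
\end{theorem}

\dproof
Since $\kappa$ is smooth, $\int_{R_z}\kappa\,dw$ is defined by integration by parts for every continuous $w$ vanishing on the axes. So \eqref{ustar} and \eqref{state}, with $w$ in place of $B$, define functions $u^*[w]$ and $Y^*[w]$.

Let $u\in\A_f$, with feedback law $\phi$. By Picard iteration the equation
\[
v(z)-\theta\int_{R_z}\kappa v\,d\zeta=u(z)-u^*(z)
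\]
has a solution $v\in\A$ with $\En(v)\le C_\theta\,\En(u-u^*)$, where $C_\theta$ depends only on $\theta$. Put $B^v(z)=B(z)+\int_{R_z}v\,d\zeta$. Then $u^*[B^v]=u-v$ and $Y^*[B^v]=Y_u$. Consequently the functional
\[
F(w)=\int_{R_Z}\min\big\{1,\,|\phi(z,Y^*[w](z))-u^*[w](z)|\big\}\,dz
\]
satisfies $EF(B^v)\le\En(v)^{1/2}$. As $0\le F\le1$, Pinsker's inequality and \eqref{ent} give $EF(B)\le\frac32\En(v)^{1/2}$.

Given $Y^*(z)$, the variable $u^*(z)$ is Gaussian with a deterministic standard deviation $\varsigma(z)>0$. So, with $\mathsf n$ standard normal,
\[
EF(B)\ge\int_{R_Z}E\min\{1,\varsigma(z)|\mathsf n|\}\,dz>0 .
\]
The right hand side does not depend on $\phi$. Hence $\En(u-u^*)$ is bounded away from zero on $\A_f$, and we conclude by \eqref{convex}.
\fproof

\subsection{An inequality between energy and variance}

Fix $u\in\A_f$ and write $\En=\En(u)$. For $0<\delta\le\frac12$ consider the thin rectangle
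\[
S=[\tfrac12,1]\times[1-\delta,1].
\]
We shall show that the noise in $S$ cannot be cancelled unless $\sqrt\delta\,(1+\En)\ge c$.

Let $\widetilde B$ be an independent Brownian sheet, and resample the noise in $S$:
\[
B'(z)=\int_{R_z\setminus S}dB+\int_{R_z\cap S}d\widetilde B .
\]
Let $(u',Y')$ be the same functional of $B'$ as $(u,Y)$ is of $B$. Then $u'=\phi(z,Y')$, and $(u',Y')=(u,Y)$ outside $S$ by adaptedness. Put
\[
\Delta=Y-Y',\qquad \overline Y=\tfrac12(Y+Y').
\]
The following lemma says that, after conditioning on the whole field $\Delta$, the Borel function $\phi$ acts like a Lipschitz function. It is in the spirit of the averaging estimate of Davie \cite{D}.

\begin{lemma}\label{lem:lip}
There is a measurable field $\Lambda\ge0$ on $S$ such that
\[
\big|E[u(z)-u'(z)\,|\,\Delta]\big|\le\Lambda(z)|\Delta(z)|\ \text{ a.e.},\qquad
E\int_S\Lambda\,dz\le7\sqrt\delta\,(1+\En).
\]
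\end{lemma}

\dproof
Shift $(B,\widetilde B)$ by the drift $(u,1_Su')$. The linear map $(B,\widetilde B)\mapsto(B,B')$ sends the shifted pair to $(Y-y_0,Y'-y_0)$. So by \eqref{ent} the law of $(\overline Y-y_0,\Delta)$ has entropy at most $\En$ relative to the law of $(\overline B,B-B')$, where $\overline B=\frac12(B+B')$.

The pair $(B,B')$ is Gaussian and exchangeable, so $\overline B$ and $B-B'$ are independent. The chain rule therefore gives
\[
E\,H\big(\mathrm{Law}(\overline Y-y_0\,|\,\Delta)\,\big|\,\mathrm{Law}(\overline B)\big)\le\En .
\]

Fix $x\in[1-\delta,1]$ and put $\sigma^2=\frac12(x+1-\delta)\in[\frac12,x]$. The process $\overline B(t,x)/\sigma$, $\frac12\le t\le1$, has the law $Q_0$ of Lemma \ref{lem:fisher} with $\tau=x/(2\sigma^2)$, up to a shift of time. Let $\Fi(z)$ be the Fisher information of the conditional law of $\overline Y(z)$ given $\Delta$. We apply Lemma \ref{lem:fisher} conditionally on $\Delta$, use $\sigma^{-2}\le2$, and integrate in $x$. This gives
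\[
E\int_S\Fi(z)\,dz\le24\,\delta\,(2\En+1).
\]

Given $\Delta$, the number $\Delta(z)$ is a constant, and $u(z)$, $u'(z)$ are equal to $\phi(z,\overline Y(z)\pm\Delta(z)/2)$. By Lemma \ref{lem:shift} the first claim holds with
\[
\Lambda(z)^2=\Fi(z)\cdot\tfrac12E[u(z)^2+u'(z)^2\,|\,\Delta].
\]
By the Cauchy--Schwarz inequality, $(E\int_S\Lambda)^2\le24\,\delta\,(2\En+1)\En\le49\,\delta\,(1+\En)^2$.
\fproof

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $y_0\in\R$ and $u\in\A_f$,
\[
(1+\En(u))^2\,\Var Y_u(Z)\ge c .
\]
\end{theorem}

\dproof
We pass to the innovation process of $\Delta$, as in filtering theory \cite{FKK}. Let $\mathcal G_t$ be generated by $\Delta(s,a)$, $s\le t$, $a\le1$. For $\zeta=(s,a)$ let $m(\zeta)$ be a progressively measurable version of $E[u(\zeta)-u'(\zeta)|\mathcal G_s]$, and put
\[
\nu(z)=\Delta(z)-\int_{R_z}m\,d\zeta=B(z)-B'(z)+\int_{R_z}(u-u'-m)\,d\zeta .
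\]
The processes $\nu(\cdot,x)$ are continuous $\mathcal G_t$-martingales, with the same deterministic covariations as the processes $(B-B')(\cdot,x)$. By L\'evy's theorem the continuous field $\nu$ has the law of $B-B'$. So $\nu(Z)$ is centred Gaussian with variance $2|S|=\delta$. By Cairoli's maximal inequality \cite{CW}, $E\sup\nu^2\le16\,\delta$.

Since $\Delta(\zeta)$ is $\mathcal G_s$-measurable, Lemma \ref{lem:lip} gives $|m(\zeta)|\le E[\Lambda(\zeta)|\mathcal G_s]\,|\Delta(\zeta)|$ on $S$. Outside $S$ we have $m=0$. Hence
\[
\sup|\Delta-\nu|\le\Gamma\sup|\Delta|,\qquad\text{where }\ \Gamma=\int_SE[\Lambda(\zeta)|\mathcal G_s]\,d\zeta .
\]
Choose $\sqrt\delta=(5600(1+\En))^{-1}$, so that $E\Gamma\le1/800$. With probability at least $0.6-0.16-0.1>\frac13$ we have
\[
|\nu(Z)|\ge\tfrac12\sqrt\delta,\qquad\sup|\nu|\le10\sqrt\delta,\qquad\Gamma\le\tfrac1{80}.
\]
On this event $\sup|\Delta|\le20\sqrt\delta$, and therefore $|\Delta(Z)|\ge\frac14\sqrt\delta$. As $Y(Z)$ and $Y'(Z)$ have the same law,
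\[
4\Var Y(Z)\ge E[\Delta(Z)^2]\ge\delta/48 .
\]
\fproof

\section{Construction of a nearly optimal gain}

Let $N$ be a large real number and $M=\log N$. We look for a gain with energy $M^CN$ and terminal variance $M^CN^{-2}$, which would match Theorem \ref{thm:lower}. It has two parts. The first keeps the variance below $M^C/N$ in the whole square. The second acts within distance $2/N$ of the two sides through $Z$, and reduces the variance at $Z$ to $M^C/N^2$.

\subsection{The gain in the interior}

The constant gain $N$ gives an undamped Klein--Gordon equation, and the variance is then of order $N^{-1/2}$. We add a small random perturbation which couples the frequency $k$ resonantly to $2k$ and $k/2$. Informally, $\log k$ then performs a random walk, and the noise escapes to high frequencies, where it contributes little to the variance. See Kirr \& Weinstein \cite{KW} for related diffusion of power between modes. The proof uses the perturbed test function method of Papanicolaou, Stroock \& Varadhan \cite{PSV}.

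Put
\[
\gamma=M^{-3},\qquad h=M^{-6},\qquad L=M^{10},\qquad
\Xi=\{\pm e^{jh}: j\in\mathbb Z,\ 0\le j\le M/h\}.
\]
Thus $\#\Xi\le3M^7$. For positive $q\in\Xi$ take a uniform phase $\vartheta_q\in[0,2\pi)$ and a standard Brownian motion $w_q$, all independent of each other and of $B$. For $y\ge0$ define
\[
e_q(y)=\exp\Big(i\vartheta_q-\frac{iy}{2q}+i\sqrt{2\gamma/q}\;w_q(y)\Big),\qquad e_{-q}=\overline{e_q},
\]
and
\begin{equation}\label{lambda0}
b(t,y)=\sum_{q\in\Xi}e_q(y)e^{iqt},\qquad \lambda_0(t,x)=N\big(1+\varepsilon b(t,Nx)\big).
\end{equation}
The field $\lambda_0$ is real and stationary. The number $\varepsilon>0$ is chosen at the end, and until then no constant depends on it.

\medskip
\noindent\textbf{The equation in Fourier variables.}
Let $f_y(t)=e^{-t-y/N}G_{\lambda_0}((t,y/N),0)$ for $t\ge0$, and $f_y(t)=0$ for $t<0$. By \eqref{riemann},
\[
\partial_yf_y(t)=-\frac1Nf_y(t)-\int_0^te^{-(t-s)}\big(1+\varepsilon b(s,y)\big)f_y(s)\,ds .
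\]
This is a linear equation in $L^2(\R)$ with uniformly bounded generator. Put $v(k)=1/(1+ik)$ and $\jp k=(1+k^2)^{1/2}=1/|v(k)|$. The transform $\hat f(k)=\int e^{-ikt}f(t)dt$ satisfies
\begin{equation}\label{fourier}
\partial_y\hat f(k)=-\Big(v(k)+\frac1N\Big)\hat f(k)-\varepsilon v(k)\sum_{q\in\Xi}e_q\hat f(k-q),\qquad\hat f_0=v .
\end{equation}

For a word $\alpha=q_1\cdots q_n$ with letters in $\Xi$, let $q_\alpha=\sum q_i$ and $e_\alpha=\prod e_{q_i}$. For a bounded Borel function $a$, let
\[
Q_\alpha[a]=e_\alpha\int_\R a(k)\hat f(k)\overline{\hat f(k+q_\alpha)}\,dk .
\]
The drift of $e_\alpha$ is $-\mu_\alpha e_\alpha$, where $\mu_\emptyset=0$ and
\[
\mu_q=\frac{\gamma}{|q|}+\frac{i}{2q},\qquad
\mu_{qq}=\frac{4\gamma}{|q|}+\frac iq,\qquad
\mu_{qq'}=\mu_q+\mu_{q'}\quad(q'\ne\pm q).
\]
By It\^o's formula and \eqref{fourier}, the drift of $Q_\alpha[a]$ is
\begin{equation}\label{drift}
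-Q_\alpha[D_\alpha a]-\varepsilon\sum_{q\in\Xi}Q_{\alpha q}[T_{\alpha,q}a],
\end{equation}
where
\begin{align*}
D_\alpha(k)&=v(k)+\overline{v(k+q_\alpha)}+\frac2N+\mu_\alpha,\\
T_{\alpha,q}a(k)&=a(k+q)v(k+q)+a(k)\overline{v(k+q_\alpha)} .
\end{align*}
Here we substituted $k\to k+q$ in the term coming from $\hat f$, and $q\to-q$ in the term coming from its conjugate.

Put $\omega(k)=\min\{\jp k,N\}$ and $\omega_\alpha(k)=\min\{\omega(k),\omega(k+q_\alpha)\}$. We note that
\begin{equation}\label{tame}
|a|\le\omega_\alpha\quad\Longrightarrow\quad|T_{\alpha,q}a|\le2\quad\text{and}\quad|Q_\alpha[a]|\le Q_\emptyset[\omega].
\end{equation}

\begin{lemma}\label{lem:denom}
If $\alpha$ has one or two letters and $q_\alpha\ne0$, then $1/|D_\alpha|\le M^C\omega_\alpha$ on $\R$. For $\alpha=\emptyset$ the same bound holds when $|k|<3L$ or $|k|>N/L$.
\end{lemma}

\dproof
The second claim follows from $D_\emptyset=2/\jp k^2+2/N$. For the first, let $\underline q$ be the smallest modulus of a letter of $\alpha$. Then
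\[
\re\mu_\alpha\ge\gamma/\underline q,\qquad|\mu_\alpha|\le2/\underline q,\qquad|q_\alpha|\ge h\underline q .
\]
Since $\re v>0$, we have $|D_\alpha|\ge2/N+\gamma/\underline q$. Let $n=\min\{\jp k,\jp{k+q_\alpha}\}$. If $n\ge h\underline q/8$, then $|D_\alpha|\ge\gamma h/(8n)$.

Otherwise $|q_\alpha|>8n$ and $|\mu_\alpha|\le1/(4n)$. One of $|v(k)|$, $|v(k+q_\alpha)|$ equals $1/n$, and the other is at most $1/(7n)$. So $|D_\alpha|\ge|D_\alpha-2/N|\ge1/(2n)$.
\fproof

\noindent\textbf{The test function.}
Define
\[
W(k)=\sgn(k)\,(M^2-\log^2|k|)\,1_{\{L\le|k|\le N\}},\qquad g(k)=kW(k)+\omega(k)/L .
\]
The function $g$ is even, and $\omega/L\le g\le2M^2\omega$. Put
\[
a_q=-\frac{T_{\emptyset,q}\,g}{D_q},\qquad K=-\sum_{q\in\Xi}T_{q,-q}\,a_q .
\]
From the definitions, $a_q(k-q)=\overline{a_{-q}(k)}$. Therefore
\begin{equation}\label{K}
K(k)=2\re\sum_{q\in\Xi}\Big(g(k+q)v(k+q)+g(k)\overline{v(k)}\Big)\frac{\overline{v(k+q)}}{D_q(k)} .
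\end{equation}
In particular $K$ is real and even.

\begin{lemma}\label{lem:K}
If $N$ is large enough, then $K(k)\le-1$ for $3L\le|k|\le N/L$.
\end{lemma}

\dproof
Let $3L\le k\le N/L$, and write $r=q/k$. All error terms below are uniform in $k$ and $q$.

The identity $ikv(k)=1-v(k)$ shows that $gv=-iW+O(M^2/L)$ on $\R$. So the bracket in \eqref{K} equals
\[
-iW_k(r)+O(M^2/L),\qquad\text{where }\ W_k(r)=W(k(1+r))-W(k).
\]
The same identity gives
\[
\frac{D_q(k)}{\overline{v(k+q)}}=d(r)+\Big[(2+r)v(k)+\frac2N\big(1-ik(1+r)\big)+\mu_q\Big],
\]
where
\[
d(r)=\frac{1+r-2r^2-2i\gamma\sgn(r)(1+r)}{2r}.
\]
The term in square brackets has modulus at most $C(|r|+|r|^{-1})/L$. The polynomials $1+r-2r^2$ and $1+r$ have no common zero, so $|d(r)|\ge c\gamma(|r|+|r|^{-1})$. Hence
\[
\overline{v(k+q)}/D_q(k)=1/d(r)+O(\gamma^{-2}L^{-1}).
\]
Thus each summand in \eqref{K} has real part $W_k(r)\,|r|P_\gamma(r)+O(M^{-2})$, where
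\[
P_\gamma(r)=\frac{1}{|r|}\operatorname{Im}\frac1{d(r)}=\frac{4\gamma(1+r)}{(1+r-2r^2)^2+4\gamma^2(1+r)^2}.
\]

For each sign of $r$, the numbers $\log|r|$ form a grid of mesh $h$. The function $W_k$ has supremum and total variation $O(M^2)$. On each half-line $|r|P_\gamma(r)$ is a rational function of bounded degree, bounded by $C/\gamma$, so its total variation is $O(1/\gamma)$. Replacing the Riemann sum by an integral therefore causes an error $O(hM^2/\gamma)=O(1/M)$. We obtain
\[
\frac h2K(k)=\int_OW_k(r)P_\gamma(r)\,dr+O(1/M),
\]
where the domain of integration $O$ contains $\{1/L\le|r|\le L\}$.

Now substitute $1+r=\pm e^\tau$. Then
\[
|P_\gamma(r)|\,|dr|=\frac{\gamma\,d\tau}{(\frac52\mp2\cosh\tau)^2+\gamma^2}.
\]
The zeros of $\frac52-2\cosh\tau$ are $\pm\log2$. So everything outside the set $\{1+r=e^\tau,\ \frac12\le|\tau|\le1\}$ contributes $O(\gamma M^2)=O(1/M)$. On this set $P_\gamma>0$ and $W_k(r)=-2\tau\log k-\tau^2$. The odd term integrates to zero, and so
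\[
\frac h2K(k)=-\int_{\frac12\le|\tau|\le1}\frac{\gamma\,\tau^2\,d\tau}{(\frac52-2\cosh\tau)^2+\gamma^2}+O(1/M).
\]
As $N\to\infty$ the right hand side tends to $-\frac{4\pi}3(\log2)^2$, while $h\to0$.
\fproof

\begin{theorem}\label{thm:bulk}
For all large $N$ one can choose $\varepsilon$ in \eqref{lambda0} such that $|\lambda_0|\le2N$ and
\[
\sup_{z\in R_Z}E[Y^{\lambda_0}(z)^2]\le M^C/N .
\]
Here the expectation is over both $B$ and $\lambda_0$.
\end{theorem}

\dproof
For $q+q'\ne0$ put $a_{qq'}=-T_{q,q'}a_q/D_{qq'}$. Put $a_\emptyset=0$ for $3L\le|k|\le N/L$, and $a_\emptyset=(K+1)/D_\emptyset$ elsewhere. By Lemma \ref{lem:K}, $K-D_\emptyset a_\emptyset\le-1$ on $\R$. Applying \eqref{tame} and Lemma \ref{lem:denom} in turn, we see that $|a_\alpha|\le M^C\omega_\alpha$ for $\alpha=q$, $qq'$ and $\emptyset$. Define
\[
V(y)=\re\Big(Q_\emptyset[g]+\varepsilon\sum_qQ_q[a_q]+\varepsilon^2\sum_{q+q'\ne0}Q_{qq'}[a_{qq'}]+\varepsilon^2Q_\emptyset[a_\emptyset]\Big).
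\]
By \eqref{tame}, $V\ge(L^{-1}-\varepsilon M^C)\,Q_\emptyset[\omega]$ for $\varepsilon\le1$.

We compute the drift of $V$ from \eqref{drift}. The terms of order $\varepsilon$ cancel by the choice of $a_q$. The terms of order $\varepsilon^2$ with $q+q'\ne0$ cancel by the choice of $a_{qq'}$. Those with $q'=-q$ add up to $\varepsilon^2Q_\emptyset[K]$, because $e_qe_{-q}=1$. The terms of order $\varepsilon^3$ are bounded by means of \eqref{tame}. So the drift equals
\[
-Q_\emptyset[D_\emptyset g]+\varepsilon^2Q_\emptyset[K-D_\emptyset a_\emptyset]+O\big(\varepsilon^3M^C\|\hat f\|_{L^2}^2\big).
\]

Take $\varepsilon=M^{-C_1}$ with a sufficiently large absolute constant $C_1$. Then $|\varepsilon b|\le1$, $V\ge0$, and the drift is at most $-\frac12\varepsilon^2\|\hat f\|_{L^2}^2$. The integrands of the martingale part are bounded on $[0,N]$. Hence
\[
\frac{\varepsilon^2}2\,E\int_0^N\|\hat f_y\|_{L^2}^2\,dy\le EV(0)\le M^C\int_\R\frac{\omega(k)}{\jp k^2}\,dk\le M^C .
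\]
By \eqref{voc} and the stationarity of $\lambda_0$,
\[
E[Y^{\lambda_0}(z)^2]=\int_{R_z}E[G_{\lambda_0}(z-\zeta,0)^2]\,d\zeta
\le\frac{e^4}N\,E\int_0^N\|f_y\|_{L^2}^2\,dy\le\frac{M^C}N .
\]
\fproof

\subsection{The gain near the boundary}

In this subsection $(s,a)$ denotes the stretched coordinates
\[
s=N(1-t),\qquad a=N(1-x),\qquad(s,a)\in[0,N]^2,
\]
and all sets are intersected with $[0,N]^2$. Put $z_0=(1-\frac2N,1-\frac2N)$, so that $R_{z_0}$ becomes $[2,N]^2$. We prescribe the Riemann function $\psi=G_{\lambda_1}(Z,\cdot)$ and read off the gain $\lambda_1$ from it. The point is to make $\psi$ small without making the closed loop unstable.

Fix a smooth function $p:\R\to[0,1]$ which vanishes outside $(1,4)$, equals $1$ on $[2,3]$, and is monotone on $[1,2]$ and on $[3,4]$. Let $\eta=1/N=e^{-M}$ and $\chi_1=(1-e^{-Mp})/(1-\eta)$. Let $\chi=\chi_1$ on $(-\infty,2]$ and $\chi=1$ on $[2,\infty)$. Define
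\[
\psi_0=1-(1-\eta)\Big[\chi(s)\chi(a)+\sum_{j\ge1}\big(\chi(4^{-j}s)\chi_1(4^ja)+\chi_1(4^js)\chi(4^{-j}a)\big)\Big].
\]
At each point at most one of these products is nonzero, so $\eta\le\psi_0\le1$. Only $O(M)$ indices $j$ contribute. The derivative $\partial_s\partial_a\psi_0$ is supported in the \emph{corners}
\[
\mathsf C_0=[1,2]^2,\qquad\mathsf C_j=[4^j,2\cdot4^j]\times[4^{-j},4^{1-j}],\quad j\ge1,
\]
and their reflections in the diagonal. Let $\mathsf C$ be the union of all these corners.

Next consider the disjoint strips
\[
\mathsf S_j=\{s\ge8\cdot4^j,\ \tfrac34\le4^ja\le2\},\qquad j\ge0 .
\]
They do not overlap the corners. On $\mathsf S_j$ we have $\psi_0=\exp(-M\tilde p(4^ja))$. Here $\tilde p(r)$ is the smooth function equal to $p(4r)$ on $[\frac34,1]$, to $p(r)$ on $[1,2]$, and to $1$ elsewhere. So $\psi_0$ has a ridge along $\mathsf S_j$, which we now make narrower as $s$ grows.

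Let $\varrho(a)=2\cdot4^{-j}-a$ if $\frac34\le4^ja\le2$ for some $j\ge0$, and $\varrho(a)=0$ otherwise. Put
\begin{equation}\label{psi}
\psi(s,a)=\exp\big(-M\tilde p(2-s\varrho(a)/8)\big)\qquad\text{on }\mathsf S_j .
\end{equation}
Define $\psi$ by symmetry on the reflected strips, and put $\psi=\psi_0$ elsewhere. Within $\mathsf S_j$ we have $\psi=\eta$ outside the \emph{ridge}
\[
\mathsf W_j=\{(s,a)\in\mathsf S_j: s\varrho(a)\le10\}.
\]
Let $\mathsf W$ be the union of the ridges and their reflections. Its area is $O(M^2)$.

The function \eqref{psi} agrees with $\psi_0$ at $s=8\cdot4^j$. Along the long sides of $\mathsf S_j$ it joins the constant $\eta$ smoothly. Hence $\psi$ is continuous, and its distributional derivative $\psi_{sa}$ is a bounded function supported in $\mathsf C\cup\mathsf W$. We define
\[
\ell=-\psi_{sa}/\psi,\qquad\lambda_1(t,x)=N^2\ell(s,a).
\]

\begin{lemma}\label{lem:psi}
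We have $G_{\lambda_1}(Z,\cdot)=\psi$. On $R_{z_0}$ we have $\lambda_1=0$ and $\psi=\eta$. Moreover,
\[
|\ell|\le CM^2,\qquad\iint\psi^2\,ds\,da\le CM^2,
\]
and the integral of $|\ell|$ over each corner is at most $\pi^2/3$.
\end{lemma}

\dproof
Since $\psi=1$ on both axes, $\psi(s,a)=1-\int_0^s\int_0^a\ell\psi$. This is the second equation in \eqref{riemann}. The claim about $R_{z_0}$ is immediate.

On a ridge, $\psi=F(s\varrho)$ with $|F'|+|F''|\le CM^2F$, and $\psi_{sa}=-F'-s\varrho F''$. On $\mathsf C_j$ we have
\[
\psi\ge e^{-Mp(4^ja)},\qquad|\psi_{sa}|\le|\chi'(4^{-j}s)\chi_1'(4^ja)|\le CM^2e^{-Mp(4^ja)} .
\]
So $|\ell|\le CM^2$. Taking $\chi$ and $\chi_1$ as variables on the two monotone parts of $\chi_1$, we get
\[
\iint_{\mathsf C_j}|\ell|\le2\int_0^1\!\!\int_0^1\frac{dr\,dr'}{1-rr'}=\frac{\pi^2}3 .
\]

Finally, by construction, for every $j\ge0$
\begin{equation}\label{flat}
\psi=\eta\quad\text{on }\{s\ge8\cdot4^j,\ \tfrac12\le4^ja\le2\}\setminus\mathsf W_j .
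\end{equation}
It follows that $\psi=\eta$ outside $\mathsf W\cup\{sa\le16\}$. This set has area $O(M^2)$, and $\eta^2N^2=1$.
\fproof

The reason for the form \eqref{psi} is that each ridge is invariant under the Lorentz boosts $(s,\varrho)\mapsto(e^\tau s,e^{-\tau}\varrho)$. This gives an energy identity, and with it the following stability estimate.

\begin{lemma}\label{lem:stable}
Let $Y^0$ be a continuous random field with $\sup_zE[Y^0(z)^2]\le\sigma^2$. Then the solution of $Y(z)=Y^0(z)-\int_{R_z}\lambda_1Y\,d\zeta$ satisfies
\[
\sup_zE[Y(z)^2]\le M^C\sigma^2 .
\]
\end{lemma}

\dproof
In stretched coordinates the equation reads
\[
Y(s,a)=Y^0(s,a)-\iint_{\Pi(s,a)}\ell Y,\qquad\Pi(s,a)=[s,N]\times[a,N].
\]

\emph{Step 1: the ridges.} This step is pathwise. Fix $j$ with $8\cdot4^j<N$, and let
\[
\Pi=\Pi(8\cdot4^j,\tfrac344^{-j}),\qquad\mathsf W'=\Pi\cap(\mathsf W_0\cup\dots\cup\mathsf W_j).
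\]
By \eqref{flat}, $\psi=\eta$ on $\Pi\setminus\mathsf W'$. The function $\varphi=\log\psi$ is smooth on $\Pi$, and there
\begin{equation}\label{boost}
s\varphi_s+\varrho\varphi_a=0,\qquad-\ell=\varphi_{sa}+\varphi_s\varphi_a .
\end{equation}

The difference $U=Y-Y^0$ vanishes for $s=N$ and for $a=N$. It satisfies $U_{sa}=-\ell U+w$ with $w=-\ell Y^0$. Put
\[
A_1=U_s-\varphi_sU,\qquad A_2=U_a-\varphi_aU,\qquad F=sA_1+\varrho A_2=sU_s+\varrho U_a .
\]
By \eqref{boost} we have $\partial_aA_1=w-\varphi_sA_2$ and $\partial_sA_2=w-\varphi_aA_1$, and therefore
\[
\partial_a(sA_1^2)+\partial_s(\varrho A_2^2)=2wF .
\]
Note that $A_1=0$ for $a=N$ and $A_2=0$ for $s=N$. Integrating over the rectangles $\Pi(s,a)\subset\Pi$, we find that on every horizontal, respectively vertical, section of $\Pi$
\[
\int sA_1^2\,ds\le2I,\qquad\int\varrho A_2^2\,da\le2I,\qquad\text{where }\ I=\iint_{\mathsf W'}|wF| .
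\]
On $\mathsf W'$ we have $s\le\min\{N,10/\varrho\}$ and $\varrho\le10/s$. Hence
\[
\iint_{\mathsf W'}F^2\le4I\Big((j+1)\int_0^2\min\{N,10/r\}\,dr+\int_8^N\frac{10}s\,ds\Big)\le CM^2I .
\]
By the Cauchy--Schwarz inequality, $\|F\|_{L^2(\mathsf W')}\le CM^2\|w\|_{L^2(\mathsf W')}$.

On $\mathsf W_j$ we use the coordinates $\tau=\log s$ and $r=s\varrho\in[0,10]$. Then $ds\,da=d\tau\,dr$, $F=\partial_\tau U$, and $U=0$ at $\tau=M$. So $\|U\|_{L^2(\mathsf W_j)}\le M\|F\|_{L^2(\mathsf W_j)}$. Summing over $j$ and using symmetry, we obtain
\begin{equation}\label{ridges}
\|Y\|_{L^2(\mathsf W)}\le M^C\|Y^0\|_{L^2(\mathsf W)} .
\end{equation}

\emph{Step 2: the corners.} Put $Y^1(s,a)=Y^0(s,a)-\iint_{\Pi(s,a)\cap\mathsf W}\ell Y$. By \eqref{ridges} and Lemma \ref{lem:psi}, $\sup E[(Y^1)^2]\le M^C\sigma^2$. Moreover,
\begin{equation}\label{corners}
Y(s,a)=Y^1(s,a)-\iint_{\Pi(s,a)\cap\mathsf C}\ell Y .
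\end{equation}
If $(s,a)$ is an interior point of a corner, then $\Pi(s,a)$ meets no other corner. So Gronwall's inequality, applied to $(EY^2)^{1/2}$ in each corner separately, gives $(EY^2)^{1/2}\le e^{\pi^2/3}M^C\sigma$ on $\mathsf C$. There are $O(M)$ corners, and \eqref{corners} now gives the bound at every point.
\fproof

\subsection{The combined gain}

\begin{theorem}\label{thm:upper}
For all large $N$ there is a deterministic bounded gain $\lambda$ such that
\[
E\int_{R_Z}(\lambda Y^\lambda)^2dz+N^3E[Y^\lambda(Z)^2]\le N(\log N)^C .
\]
\end{theorem}

\dproof
Consider first the random gain $\lambda=\lambda_01_{R_{z_0}}+\lambda_1$. Write $Y=Y^\lambda$, and let $Y^0$ be the solution for the gain $\lambda_01_{R_{z_0}}$ alone. With $z\wedge z_0$ the coordinatewise minimum,
\[
Y^0(z)=Y^{\lambda_0}(z\wedge z_0)+B(z)-B(z\wedge z_0).
\]
So $\sup E[(Y^0)^2]\le M^C/N$ by Theorem \ref{thm:bulk}.

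Since $\lambda_1=0$ on $R_{z_0}$, we have $Y=Y^0$ there. Hence $Y(z)=Y^0(z)-\int_{R_z}\lambda_1Y\,d\zeta$ on all of $R_Z$, and Lemma \ref{lem:stable} gives $\sup E[Y^2]\le M^C/N$. We have $|\lambda_0|\le2N$, and $\lambda_1$ is deterministic with $\int\lambda_1^2dz=N^2\iint\ell^2\le M^CN^2$. Therefore
\[
E\int_{R_Z}(\lambda Y)^2dz\le M^CN .
\]

Next apply \eqref{voc} with the gain $\lambda_1$ and $w=-\lambda_01_{R_{z_0}}Y^0$. By Lemma \ref{lem:psi},
\[
Y(Z)=\eta\,Y^0(z_0)+\int_{R_Z\setminus R_{z_0}}\psi\,dB,
\]
and so $E[Y(Z)^2]\le M^CN^{-2}$. Thus the asserted inequality holds on average over $\lambda_0$. Since $\lambda_0$ is independent of $B$, it holds for some realisation of $\lambda_0$.
\fproof

\section{Return to the linear-quadratic problem}

We can now answer Problem \ref{prob}.

\begin{theorem}\label{thm:main}
Let $y_0\in\R$.
\begin{itemize}
\item[(i)] $\Phi_f(\theta)>\Phi(\theta)$ for every $\theta>0$, and $\Phi(\theta)\sim\frac12(\log\theta)^2$ as $\theta\to\infty$.
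\item[(ii)] There are absolute constants $c,C,\theta_0>0$ such that for $\theta\ge\theta_0$
\[
c\,\theta^{1/3}\le\Phi_f(\theta)\le y_0^2+\theta^{1/3}(\log\theta)^C .
\]
The upper bound is achieved by an affine feedback control
\begin{equation}\label{affine}
u(t,x)=-y_0-\lambda(t,x)\big(Y(t,x)-y_0(1-tx)\big),
\end{equation}
where $\lambda$ is a bounded deterministic gain depending only on $\theta$.
\end{itemize}
\end{theorem}

\dproof
Part (i) follows from Theorems \ref{thm:adapted} and \ref{thm:gap}.

For (ii), let $\theta\ge1$ and $u\in\A_f$. Either $\En(u)\ge\theta^{1/3}$, or else Theorem \ref{thm:lower} gives $\theta E[Y_u(Z)^2]\ge\frac c4\theta^{1/3}$. This proves the lower bound.

For the upper bound take $\lambda$ from Theorem \ref{thm:upper} with $N=\theta^{1/3}$. Under \eqref{affine} the state is $Y=y_0(1-tx)+Y^\lambda$, and $Y^\lambda$ is centred. Hence
\[
\mathcal C_\theta(u)=y_0^2+E\int_{R_Z}(\lambda Y^\lambda)^2dz+N^3E[Y^\lambda(Z)^2]\le y_0^2+\theta^{1/3}(\log\theta)^C .
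\]
\fproof

\begin{remark}\rm
The statements on accuracy in the introduction follow. Fix $y_0$, let $\epsilon$ be small, and require $E[Y(Z)^2]\le\epsilon^2$. The control $u^*$ with $\theta=\epsilon^{-3}$ achieves this with energy $O(\log^2(1/\epsilon))$. A feedback control needs energy at least $c/\epsilon-1$, by Theorem \ref{thm:lower}. The control \eqref{affine}, with $N=\epsilon^{-1}(\log(1/\epsilon))^{C}$ in Theorem \ref{thm:upper}, matches this up to a power of $\log(1/\epsilon)$.
\end{remark}

\begin{remark}\rm
By Theorem \ref{thm:main}, nonlinear feedback laws can improve on affine ones by at most a power of $\log\theta$ as $\theta\to\infty$. We do not know whether they improve on them at all, or whether $\Phi_f(\theta)/\theta^{1/3}$ stays bounded.
\end{remark}

\end{document}
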